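# Space Efficiency of Constraint Formalisms: A Dichotomy up to Four Values, Unambiguous Nondeterminism at Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the space efficiency of formalisms whose knowledge bases are conjunctions of constraints, taken from a fixed finite list, on propositional letters and on hidden variables with finitely many values. By the theorem of Bulatov and Zhuk, model checking in such a formalism is either polynomial or NP-complete. We ask whether the ability to represent sets of models compactly obeys a similar dichotomy. We prove that it does when hidden variables have at most four values: the formalism either belongs to the class model-P of Cadoli, Donini, Liberatore, and Schaerf, or is model-NP-complete. We then construct a five-valued formalism that has NP-complete model checking and is, up to a polynomial, exactly as succinct as *unambiguous* circuits. Therefore, if polynomial-size unambiguous circuits are stronger than deterministic ones and weaker than nondeterministic ones, the dichotomy for constraint satisfaction does not survive preprocessing, and five is the least number of values for which it fails.

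## 1. Introduction

A high cost of reasoning may be acceptable in a knowledge representation formalism if it is repaid by short representations. Cadoli, Donini, Liberatore, and Schaerf (2000) made this exchange precise. They classify a formalism by the complexity that model checking retains after the knowledge base has been preprocessed, in unlimited time, into an object of polynomial size. The resulting classes (model-P, model-NP, and so on) govern which formalisms can be translated into which others without a superpolynomial increase in size.

In this paper we apply this measure to all *constraint formalisms*. These are specified by finitely many types of constraints, which relate propositional letters to hidden variables. An interpretation of the letters is a model if the hidden variables can be assigned so that all constraints hold. Clausal encodings of bounded width with auxiliary letters are the most familiar case. The next example shows that time complexity does not determine space efficiency in this setting.

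**Example 1** *Each meeting has a letter x, saying whether it takes place, and a hidden variable y ∈ {none, 1, 2, 3}, giving its room. The constraint Held(x; y) says that x is true iff y ≠ none. The constraint Parallel(y, y′) says that two meetings are either both cancelled or held in different rooms.*

*Model checking is NP-complete, since it includes 3-colorability. Yet every knowledge base is equivalent to a short formula of Propositional Logic (PL). In each connected component of the graph of Parallel constraints all letters are equivalent, and they are false if the component is not 3-colorable.*

### 1.1 State of the Art

The comparison of formalisms by succinctness was developed by Gogic, Kautz, Papadimitriou, and Selman (1995) and by Cadoli et al. (2000, 2002). Each formalism whose model compactness is determined by Cadoli et al. (2000) is either in model-P or complete for a level of their analogue of the polynomial hierarchy.

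For time complexity, the absence of intermediate cases among constraint problems is a theorem. If P ≠ NP, then NP contains intermediate problems (Ladner, 1975). However, the constraint satisfaction problem (CSP) of a finite set of relations is always polynomial or NP-complete. This was proved by Schaefer (1978) for two values, and by Bulatov (2017) and Zhuk (2020) for every finite domain.

Less is known when preprocessing is allowed. Feige and Jozeph (2012) studied CSPs whose *factor graph*, the list of the scopes of the constraints, is known in advance. Jozeph (2014) showed that NP-hard Boolean CSPs remain hard in this situation, apart from an explicit family of exceptions. This is the closest predecessor of our results. Berkholz, Mengel, and Wilhelm (2023) proved dichotomies over all finite domains for compilation into specific targets, such as decomposable circuits.

### 1.2 Goal

Example 1 gains nothing over PL, while 3CNF with hidden letters is as succinct as a formalism with model checking in NP can be. We want to know whether a finite list of constraint types can lie strictly between these extremes.

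### 1.3 Results

We prove two unconditional results.

1. There is a five-valued constraint formalism **U** whose knowledge bases can be translated into unambiguous circuits, and conversely, with polynomial increase in size and the same models (Theorem 3). Its model checking problem is NP-complete.

2. Every constraint formalism with at most four values is in model-P or is model-NP-complete, according to a decidable criterion (Theorem 4).

Suppose that polynomial-size deterministic, unambiguous, and nondeterministic circuits define three different classes (Assumption 1). Then the dichotomy holds for *d* values if and only if *d* ≤ 4 (Theorem 5). For reductions that also recover witnesses, the hardness of **U** is already excluded if the polynomial hierarchy does not collapse (Theorem 6).

Unambiguity is a global property of a circuit and is coNP-hard to recognize. Nevertheless **U** has no side condition: every conjunction of its constraints is a legal knowledge base.

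### 1.4 Outline

Sections 2 and 3 contain the definitions and the published results that we use. Section 4 constructs **U**, and Section 5 proves the dichotomy. Section 6 derives the consequences for space efficiency and preprocessing. Section 7 discusses the origin of the techniques and some open questions.

## 2. Notations and Assumptions

**Definition 1 (Constraint formalism)** *A* constraint formalism *$F$ consists of a nonempty finite set $D$ of* values *and a finite set of relations $R\subseteq\{0,1\}^a\times D^b$, where $a,b\ge0$ depend on $R$. A* knowledge base *$K$ is a conjunction of atoms $R(\bar x;\bar y)$, where $\bar x$ is a tuple of letters and $\bar y$ a tuple of hidden variables.*

Let $R[\bar a]=\{r\mid(\bar a,r)\in R\}$, and let $R[*]$ be the union of all $R[\bar a]$. An interpretation $M$ of the letters turns $K$ into a CSP instance $K[M]$, with constraints $\bar y\in R[M(\bar x)]$. We write $M\models K$ if $K[M]$ has a solution. The formalism is always fixed, so polynomial bounds may depend on it.

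An operation $f$ is *idempotent* if $f(x,\dots,x)=x$. It is *cyclic* if it has arity at least two and $f(\bar x)=f(\rho\bar x)$, where $\rho$ is the cyclic shift. An operation on a family of sets $(T_y)$ is a family $(f_y)$ of operations of equal arity, applied coordinatewise. A *clone* is a set of operations that contains the projections and is closed under composition. A *subuniverse* is a set closed under the operations of the clone.

A *trivial factor* is a subuniverse $B$ with a surjection $h:B\to\{0,1\}$ such that, for every operation $f$ of the clone, there is an $i$ with
$$h(f(b_1,\dots,b_n))=h(b_i)\quad\text{for all }b_1,\dots,b_n\in B.$$

The following two results are needed only in Section 5.

**Theorem 1 (Bulatov, 2017; Zhuk, 2020)** *If a finite set of relations on a finite domain is preserved by a cyclic operation, not necessarily idempotent, then its CSP is in* P.

**Theorem 2 (Bulatov & Jeavons, 2001; Barto & Kozik, 2012)** *A clone of idempotent operations on a finite set $A$ that has no trivial factor contains a cyclic operation of every prime arity greater than $|A|$.*

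For 5-ary operations $w$ and $c$, define
$$(w\star c)(\bar x)=w\big(c(\bar x),c(\rho\bar x),\dots,c(\rho^4\bar x)\big).$$
This operation is cyclic on any set that is closed under $c$ and on which $w$ is cyclic. If $w$ is idempotent, it equals $c$ wherever $c$ is cyclic. Hence Theorem 2 extends to families. An idempotent clone on finitely many sets, each with at most four elements and no trivial factor, contains a single 5-ary operation that is cyclic on all of them.

## 3. Compilability Classes

A *nondeterministic circuit* $C(x,w)$ accepts $x$ if $C(x,w)=1$ for some *witness* $w$. It is *unambiguous* if every $x$ has at most one witness. Polynomial-size deterministic, unambiguous, and nondeterministic circuits define the classes
$$\mathrm{P/poly}\subseteq\mathrm{nuUP}\subseteq\mathrm{NP/poly}.$$
The middle one is the non-uniform version of the class UP of Valiant (1976). We use the following assumption only where we say so.

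**Assumption 1** *Both inclusions are strict.*

The first inclusion is strict unless integer factoring has polynomial-size circuits (see Fellows & Koblitz, 1992). Strictness of the second is the non-uniform version of the conjecture UP ≠ NP. Even the uniform conjecture is not known to follow from the non-collapse of the polynomial hierarchy (see Carleton et al., 2026).

A *language of pairs* is a set of pairs $\langle x,y\rangle$ of binary strings, where $x$ is available in advance. A function $f(x,n)$ is *poly-size* if its length is polynomially bounded in $|x|+n$.

**Definition 2** *A language of pairs $S$ is in $\Vert{\leadsto}\mathrm P$, $\Vert{\leadsto}\mathrm{UP}$, or $\Vert{\leadsto}\mathrm{NP}$ if a poly-size function maps each $(x,n)$ to a circuit accepting $\{y\in\{0,1\}^n\mid\langle x,y\rangle\in S\}$ that is, respectively, deterministic, unambiguous, or nondeterministic.*

For P and NP this is equivalent to the definition of Cadoli et al. (2000). We also use their reductions: $S$ reduces to $S'$ if there are poly-size $f_1,f_2$ and a polynomial-time $g$ such that
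$$\langle x,y\rangle\in S\quad\text{iff}\quad\langle f_1(x,|y|),\,g(f_2(x,|y|),y)\rangle\in S'.$$
The three classes are closed under these reductions. A formalism is *in model-C*, *model-C-hard*, or *model-C-complete* if $\{\langle K,M\rangle\mid M\models K\}$ has the corresponding property for $\Vert{\leadsto}\mathrm C$. Every constraint formalism is in model-NP.

Hardness proofs for CSPs usually give more than a reduction, since they also recover witnesses.

**Definition 3 (Constructive hardness)** *$F$ is* constructively hard *if, for every nondeterministic circuit $C$, there are a knowledge base $K$ and deterministic circuits $g,g'$, all of size polynomial in $|C|$, such that:*

1. *$C$ accepts $x$ iff $g(x)\models K$;*
2. *for every solution $s$ of $K[g(x)]$, the string $g'(x,s)$ is a witness for $x$.*

A constructively hard formalism is model-NP-complete.

We shall replace circuits by their usual 3CNF encodings, which have a variable for each input, witness bit, and gate. The models of the encoding correspond bijectively to the pairs $(x,w)$ with $C(x,w)=1$.

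## 4. A Formalism for Unambiguous Circuits

The formalism **U** has three ordinary values and two *signs*. A sign records a disagreement between two solutions. The constraints are chosen so that a sign that occurs for one interpretation can be copied into the solutions for all other interpretations. Preprocessing can then fix every variable on which two solutions might disagree.

### 4.1 The Constraints

Let $D=\mathbb Z_3\cup\{+,-\}$. For distinct $a,b\in\mathbb Z_3$, let $\delta(a,b)$ be $+$ if $b-a=1$, and $-$ if $b-a=-1$.

For a finite set $S$, let $\Phi_S$ be the set of all functions $\varphi:\{0,1\}^S\to\mathbb Z_3$. A *table* on $S$ is a map $\tau:\Phi_S\to D$. For $r,r'\in\{0,1\}^S$ with $r\neq r'$, we say that:

- $\tau$ is *plain with point $r$* if $\tau(\varphi)=\varphi(r)$ for all $\varphi$;
- $\tau$ is *led by $(r,r')$* if $\tau(\varphi)=\delta(\varphi(r),\varphi(r'))$ whenever $\varphi(r)\ne\varphi(r')$.

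The other entries of a led table are arbitrary. A led table contains a sign, while a plain table does not.

**Lemma 1** *A table is led by at most one pair.*

*Proof.* Suppose it is led by two different pairs $(r,r')$ and $(p,p')$. Choose $\varphi$ with $\varphi(r)=0$, $\varphi(r')=1$, and $\varphi(p')-\varphi(p)=-1$. The last condition is automatic if $(p,p')=(r',r)$. Otherwise one of $p,p'$ is outside $\{r,r'\}$, and its value can be chosen freely. The entry at $\varphi$ must then be both $+$ and $-$. □

**Definition 4 (The formalism U)** *The relations of **U** are:*

1. *$E=\{(0;0),(1;1)\}$, which copies a letter into a hidden variable;*
2. *for each $1\le k\le4$ and $R\subseteq\{0,1\}^k$, the relation $Q_R$ on $3^{2^k}$ hidden variables, consisting of the tables on $\{1,\dots,k\}$ that are plain with a point in $R$ or led by a pair of points of $R$.*

**Theorem 3** *For every knowledge base of **U** there is an unambiguous circuit of polynomial size that accepts exactly its models. For every unambiguous circuit there is a knowledge base of **U** of polynomial size whose models are exactly the accepted inputs. Thus **U** is model-UP-complete. Without preprocessing, model checking for **U** is NP-complete.*

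The proof occupies the next two subsections.

### 4.2 From Knowledge Bases to Circuits

Define two operations on $D$:
$$t(a,b)=\begin{cases}b&\text{if $b$ is a sign}\\ a&\text{otherwise,}\end{cases}\qquad
f(a,b)=\begin{cases}\delta(a,b)&\text{if }a,b\in\mathbb Z_3,\ a\ne b\\ t(a,b)&\text{otherwise.}\end{cases}$$

**Lemma 2** *If $s$ solves $K[M]$ and $s'$ solves $K[M']$, then $t(s,s')$ solves $K[M]$. If $M=M'$, then so does $f(s,s')$.*

*Proof.* Consider an atom $E(x;y)$. Since $s'(y)$ is not a sign, $t$ returns $s(y)$. If $M=M'$, then $s(y)=s'(y)$, and $f$ returns this value.

Now let $\tau,\tau'\in Q_R$. If $\tau'$ is led by a pair, then $t(\tau,\tau')$ and $f(\tau,\tau')$ are led by the same pair. Suppose $\tau'$ is plain with point $r'$. Then $t(\tau,\tau')=\tau$. If $\tau$ is led by a pair, so is $f(\tau,\tau')$. If $\tau$ is plain with point $r$, then $f(\tau,\tau')$ equals $\tau$ when $r=r'$, and is led by $(r,r')$ otherwise. In every case the result is in $Q_R$. □

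**Lemma 3** *For every knowledge base $K$ of **U** there is an assignment $\sigma$ to some of its hidden variables such that, for every model $M$ of $K$, exactly one solution of $K[M]$ extends $\sigma$.*

*Proof.* We may assume that $K$ has a model. Let $W$ be the set of variables that take a sign in some solution, for some interpretation. Let $s_1,\dots,s_m$ list all the solutions for all interpretations, and put
$$s^*=t(\cdots t(t(s_1,s_2),s_3)\cdots,s_m).$$
By Lemma 2, $s^*$ is a solution for some interpretation. It has signs exactly on $W$. Let $\sigma$ be its restriction to $W$.

If $s$ solves $K[M]$, then $t(s,s^*)$ solves $K[M]$ and extends $\sigma$. Suppose two solutions $s,s'$ of $K[M]$ extend $\sigma$ and differ at $y$. Then $y\notin W$, so $s(y)$ and $s'(y)$ are distinct elements of $\mathbb Z_3$. The solution $f(s,s')$ has a sign at $y$, contradicting $y\notin W$. □

The circuit required by Theorem 3 guesses an extension of $\sigma$, using a single binary code for each value, and checks that it solves $K[M]$.

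### 4.3 From Circuits to Knowledge Bases

Let $\psi$ be a 3CNF formula on variables $V$, and let $X\subseteq V$. We build a knowledge base $K_{\psi,X}$ whose letters are $X$.

It has a hidden variable $y_\varphi$ for each $\varphi:\{0,1\}^V\to\mathbb Z_3$ that depends on at most four coordinates. For $S\subseteq V$, we identify $\Phi_S$ with the functions that depend only on $S$. Let $\varphi_i$ be the $i$-th coordinate function. Let $R_S$ be the set of assignments to $S$ that satisfy all clauses whose variables lie in $S$. The atoms are
$$Q_{R_S}\big((y_\varphi)_{\varphi\in\Phi_S}\big)\quad\text{for }1\le|S|\le4,\qquad\qquad E(i;y_{\varphi_i})\quad\text{for }i\in X.$$
There are $O(|V|^4)$ atoms, and they can be written in polynomial time.

The difficulty is that led tables are largely unconstrained, so different atoms may be led by unrelated pairs. The next lemma shows that two complete models of $\psi$ can still be extracted from them.

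**Lemma 4** *If $M$ extends to a model of $\psi$, then $M\models K_{\psi,X}$. Conversely, if $M\models K_{\psi,X}$, then either $M$ extends to a model of $\psi$, or $\psi$ has two distinct models that agree with each other on $X$.*

*Proof.* A model $u$ of $\psi$ extending $M$ gives the solution $y_\varphi=\varphi(u)$.

For the converse, fix a solution of $K_{\psi,X}[M]$, and let $\tau_S$ be its table on $S$. All sets $S,T$ below have between one and four elements. If every table is plain, the values of the variables $y_{\varphi_i}$ form an assignment that extends $M$ and restricts to a point of each $R_S$. This is a model of $\psi$.

Suppose instead that some table is led. If $\tau_T$ is led, let $\Delta(T)$ be the set of coordinates in which its two leading points differ. If it is plain, let $\Delta(T)=\emptyset$. The definition of a led table and Lemma 1 give:

> (∗) If $S\subseteq T$ and $S$ meets $\Delta(T)$, then $\tau_S$ is led by the restriction of the pair leading $\tau_T$. In particular, $\Delta(S)=\Delta(T)\cap S$.

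Let $A$ be the set of $i\in V$ such that $y_{\varphi_i}$ is a sign. Every $\Delta(T)$ is contained in $A$, so $A\ne\emptyset$. If $T$ meets $A$, then $\tau_T$ contains a sign, so $\Delta(T)\ne\emptyset$. The atoms $E$ imply $A\cap X=\emptyset$.

For $i,k\in A$, write $i\succeq k$ if $i\in\Delta(\{i,k\})$. This relation is reflexive, and any two elements of $A$ are comparable. Applying (∗) to $S=\{i,k\}$ gives:

> (∗∗) If $i\in T$, $i\succeq k$, and $k\in\Delta(T)$, then $i\in\Delta(T)$.

The relation is also transitive. Let $i\succeq k\succeq l$ and $T=\{i,k,l\}$. Since $\Delta(T)$ is nonempty, at most two applications of (∗∗) show that $i\in\Delta(T)$. Then (∗) gives $i\succeq l$.

Since $A$ is finite, it has an element $j$ with $j\succeq k$ for all $k\in A$. By (∗∗), we have $j\in\Delta(T)$ for *every* $T$ containing $j$.

For each $i\in V$, let $u_i$ and $u'_i$ be the $i$-th coordinates of the two points leading $\tau_{\{i,j\}}$. By (∗), every table $\tau_T$ with $j\in T$ is led by $(u|_T,u'|_T)$, so both points are in $R_T$. The variables of any clause, together with $j$, form such a set $T$. Hence $u$ and $u'$ are models of $\psi$. They differ at $j$, and they agree outside $A$, in particular on $X$. □

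*Proof of Theorem 3.* The first translation was obtained from Lemma 3. For the second, let $\psi$ encode an unambiguous circuit with inputs $X$. No two distinct models of $\psi$ agree on $X$, so by Lemma 4 the models of $K_{\psi,X}$ are the accepted inputs. The two translations give membership in model-UP and hardness for it.

Finally, take an arbitrary $\psi$ and $X=\emptyset$. By Lemma 4, the empty interpretation is a model of $K_{\psi,\emptyset}$ iff $\psi$ is satisfiable. Thus model checking, which is in NP, is NP-complete. □

## 5. Formalisms with at Most Four Values

We now show that five values are necessary. The criterion uses operations whose last arguments may come from other interpretations, like the second argument of $t$ in Lemma 2.

**Definition 5** *Let $n\ge1$ and $m\ge0$. An* $(n,m)$-operation *of $F$ is a map $g:D^{n+m}\to D$ such that, for every relation $R$ of $F$ and every $\bar a$,*
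$$r_1,\dots,r_n\in R[\bar a]\ \text{ and }\ p_1,\dots,p_m\in R[*]\quad\text{imply}\quad g(r_1,\dots,r_n,p_1,\dots,p_m)\in R[\bar a].$$
*An $(n,0)$-operation is called a* polymorphism.

In particular, every $(1,1)$-operation is a binary polymorphism.

**Definition 6 (Selector)** *A* selector *assigns an argument position $\xi(f)$ to every polymorphism $f$ of arity at most seven, so that:*

1. *if $f'(d_1,\dots,d_m)=f(d_{\pi(1)},\dots,d_{\pi(n)})$ identically, then $\xi(f')=\pi(\xi(f))$;*
2. *$\xi(t)=1$ for every $(1,1)$-operation $t$.*

Whether $F$ has a selector can be decided by a finite search.

**Theorem 4** *Let $F$ have at most four values. If $F$ has a selector, it is constructively hard, and hence model-NP-complete. Otherwise it is in model-P.*

The first two steps of the proof hold for any number of values.

### 5.1 Hardness

**Lemma 5** *A formalism with a selector is constructively hard.*

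*Proof.* Let $\psi$ be the 3CNF encoding of a circuit. We introduce a binary symbol for each variable $p$ of $\psi$. For each clause $c$, with satisfying assignments $a^1,\dots,a^k$ ($k\le7$), we introduce a $k$-ary symbol. Each $n$-ary symbol $f$ has hidden variables $f(\bar d)$ for $\bar d\in D^n$, so an assignment turns it into an operation. (Variables that occur in no atom below receive a fixed value.)

Whenever $p$ occurs in $c$, we identify the variables
$$p(d_0,d_1)\quad\text{and}\quad c(d_{a^1(p)},\dots,d_{a^k(p)})\qquad\text{for all }d_0,d_1\in D.$$
Every atom has its own fresh letters $\bar\ell$. We list the atoms together with the values that the interpretation $g(x)$ gives to these letters. Symbols are applied to tuples coordinatewise.

- For each $n$-ary symbol $f$, each $R$ and $\bar a$, and all $r_1,\dots,r_n\in R[\bar a]$, there is an atom $R(\bar\ell;f(r_1,\dots,r_n))$. Its letters are set to $\bar a$.
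- For each input variable $p$, each $R$, and all $(\bar a_0,r_0),(\bar a_1,r_1)\in R$, there is an atom $R(\bar\ell;p(r_0,r_1))$. Its letters are set to $\bar a_{x(p)}$.

A model $u$ of $\psi$ extending $x$ gives a solution. Take $p(d_0,d_1)=d_{u(p)}$, and let $c$ project onto the position of the assignment that $u$ induces on the clause.

Conversely, in any solution every symbol is a polymorphism. Put $u(p)=\xi(p)-1$. By the first property of $\xi$, the restriction of $u$ to a clause $c$ is $a^{\xi(c)}$, so $u$ satisfies $\psi$. If $p$ is an input and $x(p)=0$, then $p$ is a $(1,1)$-operation, so $u(p)=0$. If $x(p)=1$, the same holds after exchanging the arguments of $p$, so $u(p)=1$. Thus $u$ extends $x$. Each of its bits is read from a table of constant size, which gives $g'$. □

### 5.2 The Effect of Preprocessing

**Lemma 6** *Suppose $F$ has no selector, and let $K$ have a model. There are sets $T_y\subseteq D$, one for each hidden variable, and a clone $\mathcal A$ of idempotent operations on $(T_y)$ with the following properties. Write $S_M$ for the set of solutions of $K[M]$ in $\prod_yT_y$, and $U_y$ for the set of values of $y$ in $\bigcup_MS_M$. Then:*

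1. *$M\models K$ iff $S_M\ne\emptyset$;*
2. *$\mathcal A$ preserves every constraint of every $K[M]$, restricted to the sets $T_y$;*
3. *every trivial factor $(B,h)$ of $T_y$ satisfies $B\cap U_y=\emptyset$.*

*Proof.* Let $\mathcal C$ consist of the families
$$f_y(\bar d)=g(\bar d,s_1(y),\dots,s_m(y)),$$
where $g$ is an $(n,m)$-operation and each $s_i$ solves some $K[M_i]$. This is a clone, since parameter lists can be concatenated. It contains the polymorphisms, and it preserves every constraint of every $K[M]$.

Choose a unary $e\in\mathcal C$ that minimizes $\sum_y|e_y(D)|$. After replacing $e$ by a power, we have $e\circ e=e$. Let $T_y=e_y(D)$. Since $e$ maps solutions to solutions, property 1 holds. By minimality, every unary member of $\mathcal C$ that maps all $T_y$ into themselves permutes each of them. Its inverse on these sets is one of its powers.

Let $\mathcal A$ consist of the restrictions to $(T_y)$ of the members of $\mathcal C$ that preserve these sets and are idempotent on them. Property 2 follows.

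For a polymorphism $f$, let $\alpha_f$ be the permutation $x\mapsto e(f(x,\dots,x))$ of the sets $T_y$, and let $f^*=\alpha_f^{-1}\circ e\circ f\in\mathcal A$. The map $f\mapsto f^*$ commutes with the substitutions in Definition 6, because they do not change $\alpha_f$.

Suppose $(B,h)$ is a trivial factor of $T_y$, and $s(y)\in B$ for some $s\in S_M$. Let $\xi(f)$ be the position onto which $f^*_y$ projects under $h$. Then $\xi$ has the first property of a selector. Since $F$ has no selector, $\xi(t)=2$ for some $(1,1)$-operation $t$.

The map $x\mapsto t^*(x,s)$ is the restriction of a unary member of $\mathcal C$, so it permutes $T_y$. But it sends $B$ into the proper subset $\{b\in B\mid h(b)=h(s(y))\}$. This contradiction proves property 3. □

For the rest of the section, let $|D|\le4$ and keep the objects of Lemma 6. Let $G_y$ be the subuniverse generated by $U_y$. Call $y$ *critical* if $G_y$ has a trivial factor. By the extension of Theorem 2, there is a 5-ary $w\in\mathcal A$ that is cyclic on $G_y$ for every noncritical $y$.

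**Lemma 7** *If $y$ is critical, then $|U_y|=2$, and for each $M$ all solutions in $S_M$ agree on $y$.*

*Proof.* The set $G_y$ contains a trivial factor, which has at least two elements and is disjoint from $U_y$. Hence $|U_y|\le2$, and $U_y$ is not a subuniverse. Singletons are subuniverses, so $|U_y|=2$. The projection of $S_M$ onto $y$ is a subuniverse contained in $U_y$, so it has at most one element. □

### 5.3 Critical Variables

It remains to compute the values of the critical variables. The analysis uses a solution that the algorithm does not know.

Fix $s\in S_M$. An *$s$-operation* is an operation $\bar x\mapsto f(s,\bar x)$ with $f\in\mathcal A$. The $s$-operations form a clone that contains the constant $s$. They fix $s$, and they preserve the sets $G_y$ and the restricted constraints of $K[M]$.

**Lemma 8** *Let $V$ be a nonempty set of critical variables. For $v\in V$, let $\bar s(v)$ be the element of $U_v$ other than $s(v)$. There are a unary $s$-operation $\eta$, a 5-ary $s$-operation $c$, and sets $B_v\subseteq T_v$ for $v\in V$, such that:*

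1. *$\eta_v(U_v)\subseteq B_v$, and $c_v$ restricts to an idempotent cyclic operation on $B_v$, for every $v\in V$;*
2. *$\eta_v(\bar s(v))\ne s(v)$ for some $v\in V$.*

*Proof.* We work in $\prod_{v\in V}T_v$, and write $0$ for the restriction of $s$. Let $\langle x\rangle$ be the set of images of $x$ under unary $s$-operations. This is the subuniverse generated by $0$ and $x$.

Among the sets $\langle x\rangle$ with $0\ne x\in\langle\bar s\rangle$, choose a smallest one, $N$. Every nonzero element of $N$ can then be mapped to any element of $N$ by a unary $s$-operation. These operations fix each coordinate of $0$. Hence all nonzero elements of $N$ differ from $0$ in the same nonempty set $J$ of coordinates.

Choose a unary $s$-operation $e$ with $e(N)\ne\{0\}$ and $|e(N)|$ least. We may assume $e\circ e=e$ on $N$. Indeed, if $e(x)\ne0$, we can choose $k$ with $k(e(x))=x$ and replace $e$ by a suitable power of $k\circ e$.

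Let $L=e(N)$, and let $\mathcal L$ be the clone of $s$-operations that preserve $L$. By minimality, each unary member of $\mathcal L$ either is constantly $0$ on $L$ or permutes $L$. These permutations form a group. The group is transitive on $L\setminus\{0\}$, since $e\circ k\in\mathcal L$ for every unary $s$-operation $k$. It also acts by permutations on each projection $L_v$.

Fix a nonzero $z\in L$, and choose $\eta$ with $\eta(\bar s)=z$. This gives property 2. It suffices to find $c\in\mathcal L$ that restricts to an idempotent cyclic operation on $\{0,z\}$ or on $L$, because we can take the $B_v$ to be the projections of that set. We regard $\{0,z\}$ as the Boolean domain, on which the 5-ary parity, disjunction, and conjunction all qualify.

*Case 1: some binary $b\in\mathcal L$ has $b(z,0)\ne0$ and $b(0,z)\ne0$.*

Both $b(\cdot,0)$ and $b(0,\cdot)$ permute $L$. Composing the arguments of $b$ with their inverses gives an operation $\oplus$ with $x\oplus0=0\oplus x=x$ on $L$. If $z\oplus z=0$, we obtain parity. Otherwise $\alpha(x)=x\oplus x$ is a permutation. Then $j(x,y)=\alpha^{-1}(x\oplus y)$ is idempotent on $L$, and $j(\cdot,0)$ and $j(0,\cdot)$ are permutations.

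Suppose first that $j(p,q)\ne0$ for all nonzero $p,q\in L$. Let $n=|L|!$. Obtain $j_1(x,y)$ by applying $j(\cdot,y)$ to $x$ a total of $n$ times. Then $j_1$ is idempotent and $j_1(x,0)=x$. Moreover $j_1(0,z)\ne0$, so $j_1(0,\cdot)$ is a permutation. Obtain $j_2(x,y)$ by applying $j_1(x,\cdot)$ to $y$ a total of $n$ times. Then $j_2(0,x)=j_2(x,0)=j_2(x,x)=x$, so $j_2$ is disjunction on $\{0,z\}$.

Suppose next that $j(p,q)=0$ for some nonzero $p,q\in L$. We show that the members of $\mathcal L$ that are idempotent on $L$ have no trivial factor on any $L_v$. The extension of Theorem 2 then gives $c$. For $v\notin J$ the set $L_v$ is a singleton, so let $(B,h)$ be a trivial factor of $L_v$ with $v\in J$.

If $s(v)\in B$, then $j_v(s(v),\cdot)$ and $j_v(\cdot,s(v))$ both permute $B$. This is impossible, since $h$ is constant on the image of $B$ under one of them. Thus $B\subseteq L_v\setminus\{s(v)\}$. The latter set has at most three elements, so our transitive group is also transitive on its two-element subsets. By idempotence of $j$, the set $\{p_v,q_v\}$ is such a subset. Choose a permutation $\pi$ of the group that maps it into $B$. The idempotent operation $\pi(j(\pi^{-1}x,\pi^{-1}y))$ sends two elements of $B$ to $s(v)\notin B$, a contradiction.

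For the remaining cases, write $[P]$ for the truth value of $P$. Call a binary $b\in\mathcal L$ *additive* if, as integers,
$$[b(z,z)\ne0]=[b(z,0)\ne0]+[b(0,z)\ne0].$$

*Case 2: Case 1 does not apply, and some binary $b\in\mathcal L$ is not additive.*

Then exactly one of $b(z,z)$, $b(z,0)$, $b(0,z)$ is nonzero. After composing with a permutation, we may assume that it equals $z$. Up to the order of its arguments, $b$ is now $x\wedge y$ or $x\wedge\neg y$ on $\{0,z\}$. In the second case $b(x,b(x,y))$ is $x\wedge y$. Either way we obtain conjunction.

*Case 3: every binary $b\in\mathcal L$ is additive.*

We show that this cannot happen. For $x\in N$, put $h(x)=[e(x)\ne0]$. Let $f\in\mathcal A$ and $x_1,\dots,x_n\in N$, and write $x_i=k_i(z)$ with unary $s$-operations $k_i$. For $I\subseteq\{1,\dots,n\}$, let $\mu(I)$ be the value of $h\circ f$ on the tuple that has $x_i$ in the positions $i\in I$ and $0$ elsewhere.

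Let $I,I'$ be disjoint. In $e\circ f$, substitute $k_i(x)$ in the positions $i\in I$, $k_i(y)$ in the positions $i\in I'$, and $0$ elsewhere. The resulting binary operation is in $\mathcal L$, so $\mu(I\cup I')=\mu(I)+\mu(I')$. Therefore
$$h(f(x_1,\dots,x_n))=\sum_ih_i(x_i),\qquad\text{where }h_i(x)=h(f(0,\dots,0,x,0,\dots,0))$$
with $x$ in position $i$. The sum never exceeds 1, so at most one $h_i$ is not identically zero. Since $f$ is idempotent, some $h_i$ equals $h$. Thus $(N,h)$ is a trivial factor.

The set $h^{-1}(0)$ is a subuniverse that contains $0$ but not $z$. By the choice of $N$, it is $\{0\}$. Hence $h(x)=[x_v\ne s(v)]$ for any $v\in J$. The projection of $N$ onto $v$ is therefore a trivial factor of $T_v$ containing $s(v)$, contrary to Lemma 6. □

### 5.4 The On-Line Algorithm

The operations of Lemma 8 depend on $s$. We use a single relaxation that covers all their possible choices.

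Consider all triples $(B,c,\eta)$ in which $\emptyset\ne B\subseteq D$, $c$ is a 5-ary cyclic operation on $B$, and $\eta$ maps $D$ to $B$. Let $\mathbf P$ be the product of the algebras $(B,c)$ over all these triples. It is a fixed finite algebra with a cyclic operation. For $d\in D$, let $\hat d\in\mathbf P$ have coordinate $\eta(d)$ at $(B,c,\eta)$. For $Q\subseteq D^b$, let $\hat Q\subseteq\mathbf P^b$ be the closure of $\{\hat r\mid r\in Q\}$ under the operation of $\mathbf P$.

The *relaxation* of a CSP instance replaces each relation $Q$ by $\hat Q$. The relaxation of a satisfiable instance is satisfiable. For bounded arities, its satisfiability can be decided in polynomial time by Theorem 1.

A solution of the relaxation can be *rounded*. Choose a triple $(B_y,c_y,\eta_y)$ for each variable $y$, and keep only that coordinate of the value of $y$. On the scope of a constraint $Q$, the rounded assignment lies in the closure of $\eta(Q)$ under the family $(c_y)$.

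*Proof of Theorem 4.* By Lemma 5, we need only consider formalisms without a selector. The preprocessing records whether $K$ has a model. If it does, it records the sets $U_y$ and which variables are critical. Given $M$, the on-line algorithm is the following.

1. Give each variable the list $\Lambda_y=U_y$. Let $I$ denote $K[M]$ with its relations restricted to the current lists.
2. While there are $y$ and $d\in\Lambda_y$ such that the relaxation of $I\wedge(y=d)$ is unsatisfiable, delete $d$ from $\Lambda_y$.
3. Accept iff every critical variable has a one-element list and the relaxation of $I$ is satisfiable.

This takes polynomial time.

*Soundness.* Suppose the algorithm accepts. Round with $B_y=\Lambda_y$ for critical variables and $B_y=G_y$ for the others. Use the operation $w$, and maps $\eta_y$ that are the identity on the lists. Since $w$ preserves the constraints, the result solves $K[M]$.

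*Completeness.* Suppose $M\models K$, and take $s\in S_M$. No value $s(y)$ is ever deleted, so the relaxation of $I$ remains satisfiable. Let $V$ be the set of critical variables that still have two values after step 2. We must show that $V$ is empty.

If it is not, apply Lemma 8, and let $v$ be the variable in its second property. The relaxation of $I\wedge(v=\bar s(v))$ has a solution, since $\bar s(v)$ was not deleted. We round it with the following sets:

- the sets $B_y$ of Lemma 8, for $y\in V$;
- $\{s(y)\}$, for the other critical variables;
- $G_y$, for the noncritical variables.

The $s$-operation $w\star c$ is a cyclic operation on each of these sets. The map $\eta$ sends each list into the corresponding set, and we redefine it outside the lists so that it maps all of $D$ there.

Both $\eta$ and $w\star c$ preserve the constraints of $K[M]$, so the rounded assignment belongs to $S_M$. Since $w\star c$ is idempotent on $B_v$, the value of this assignment at $v$ is $\eta_v(\bar s(v))\ne s(v)$. This contradicts Lemma 7. □

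## 6. Applications

### 6.1 Space Efficiency

A *model-preserving reduction* (Cadoli et al., 2000) maps each knowledge base $K$ to a knowledge base $K'$ and a circuit $g_K$, both of polynomial size, such that $M\models K$ iff $g_K(M)\models K'$. Let ∃3CNF be the formalism of 3CNF formulae with hidden letters. It is model-NP-complete, since it encodes all nondeterministic circuits.

**Theorem 5** *Suppose Assumption 1 holds.*

1. *The statement "every constraint formalism with $d$ values is in model-P or is model-NP-complete" is true if and only if $d\le4$.*
2. *There are model-preserving reductions from PL to **U** and from **U** to ∃3CNF, but none in either opposite direction.*

*Proof.* We view a language as a language of pairs with empty fixed part. By Theorem 3, if **U** is in model-P then nuUP = P/poly, and if **U** is model-NP-hard then nuUP = NP/poly. Adding unused values to **U** gives the same conclusions for every $d\ge5$. Theorem 4 covers $d\le4$.

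A propositional formula is an unambiguous circuit, and every circuit has a 3CNF encoding. Theorem 3 thus gives both reductions, with $g_K$ the identity. A reduction from **U** to PL would put **U** in model-P. One from ∃3CNF to **U** would make **U** model-NP-hard. □

### 6.2 Recovering Witnesses

For constructive hardness, the second half of Assumption 1 can be replaced by the usual hypothesis of knowledge compilation. The proof applies to Lemma 3 the argument of Hemaspaandra, Naik, Ogihara, and Selman (1996).

**Theorem 6** *If **U** is constructively hard, then* NP ⊆ coNP/poly, *and the polynomial hierarchy collapses.*

*Proof.* Let $L\in\mathrm{NP}$ and $L_n=L\cap\{0,1\}^n$. Consider a circuit whose input is a pair $\{x,x'\}$ of distinct $n$-bit strings, listed in lexicographic order. A witness consists of one of the two strings and a certificate that it belongs to $L$.

Apply Definition 3 and then Lemma 3. We obtain a nondeterministic circuit of polynomial size that has exactly one accepting computation on each pair meeting $L_n$. Through $g'$, this computation selects a member of the pair that is in $L_n$.

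The selection defines a tournament on $L_n$. Repeatedly choose an element that loses at least half of its remaining games, and remove it together with the elements that beat it. This gives a set $H\subseteq L_n$ of at most $n+1$ elements such that every $x\in L_n\setminus H$ is selected against some member of $H$.

Now $x\notin L_n$ iff $x\notin H$ and, for every $h\in H$, the circuit selects $h$ from $\{x,h\}$. This condition has polynomial-size nondeterministic circuits. Hence NP ⊆ coNP/poly, which collapses the hierarchy to its third level (Yap, 1983). □

### 6.3 Factor Graphs

Theorem 3 can also be stated for ordinary CSPs, when the ordered scopes are known in advance and the relations placed on them arrive on-line.

**Theorem 7** *There is a finite set of relations on five values whose CSP is NP-complete, and is $\Vert{\leadsto}\mathrm{UP}$-complete when the factor graph is the fixed part.*

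*Proof.* Take the unary relations $\{0\}$ and $\{1\}$, together with the relations $Q_R$, padded with unconstrained positions so that their arities are distinct. The factor graph determines every constraint except the unary ones. Choosing those amounts to choosing an interpretation for a knowledge base of **U** in which each letter occurs once. The knowledge bases $K_{\psi,X}$ have this form, so the proof of Theorem 3 applies. □

### 6.4 Discussion

Table 1 collects the examples. The last three formalisms have the same time complexity. Under Assumption 1, no two of them have the same space efficiency.

| Formalism | Time Complexity | Space Efficiency |
|---|---|---|
| Propositional Logic | P | model-P |
| Example 1 (four values) | NP-complete | model-P |
| **U** (five values) | NP-complete (Th. 3) | model-UP-complete (Th. 3) |
| ∃3CNF (two values) | NP-complete | model-NP-complete |

Table 1: Model checking and model compactness

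The threshold reflects two separate requirements. The formalism **U** needs two signs, which form a trivial factor and carry the hardness removed by preprocessing. It also needs three ordinary values, so that a table determines its leading pair. With four values, a critical variable has room for only two ordinary ones, and Lemma 8 shows that the correct one can then be found efficiently.

## 7. Related Work and Conclusions

Several of our tools come from earlier work.

- The tables of Section 4 are a ternary form of the long code (Bellare, Goldreich, & Sudan, 1998). The passage from property (∗) to an ordering is Arrow's (1959) argument on choice functions.
- Lemma 5 adapts the hardness reductions of Barto, Opršal, and Pinsker (2018) and of Barto, Bulín, Krokhin, and Opršal (2021). The relaxation of Section 5.4 is a variant of the free structures in the latter paper.
- Operations that vary with the variable appear in the lifted languages of Kolmogorov, Rolínek, and Takhanov (2015). The use of a solution to define a retraction follows Maróti (2011).
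- Lemma 8 uses minimal sets in the manner of Hobby and McKenzie (1988), and its cases are related to the edge types of Bulatov (2004).

Conditionally intermediate problems over finite algebras were found by Idziak, Kawałek, and Krzaczkowski (2020) for circuit satisfiability. There the input is a single equation between circuits, so the CSP dichotomy does not apply in the first place. Our instances are ordinary CSP instances, and the intermediate class appears only after preprocessing.

We have shown that a finite list of constraint types can have exactly the space efficiency of unambiguous circuits, and that with at most four values only the two extremes occur. Our results concern the representation of models. For five or more values, we do not know which formalisms are in model-P, whether every formalism outside model-P is model-UP-hard, or how many intermediate classes there are.
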